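\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\He}{\mathrm{He}}

\begin{document}

\title{Sharp Spectral Boundaries for Signal Proportion Estimation under Arbitrary Covariance Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lower confidence bounds for the proportion of nonzero means in a Gaussian vector with a known but arbitrary correlation matrix. Bai and Jeng showed that subtracting principal factors lowers the signal intensity needed for consistency. Their main theorem treats the factors as observed, and their conditions for estimated factors can hold only for a single factor. We construct one estimator that needs only the data and the correlation matrix and is a finite-sample lower bound for every mean vector. Wherever the signals lie, it is consistent above an explicit boundary computed from the eigenvalues and the residual variances. For signals of equal intensity, this boundary is minimax sharp, including its constant, for every such spectral profile. In particular, any number of factors whose eigenvalues are polynomially larger than the number of signals can be removed at no cost. If the remaining eigenvalues are polynomially smaller than the number of signals, the earlier oracle boundary is lowered wherever it is positive, by a factor of up to two. For weaker factors, we show that the oracle boundary can be out of reach of every estimator.

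\medskip
\textit{Keywords}: Latent factors, Lower confidence bound, Minimax boundary, Nystr\"om approximation, Phase diagram, Sparse normal means
\end{abstract}

\section{Introduction}

In a large collection of test statistics, the signals can often be counted even when they are too weak to be located. We study this counting problem in the model
\begin{equation}\label{model}
\mathbf X=(X_1,\dots,X_m)^T\sim N(\bm\mu,\Sig),
\end{equation}
where $\bm\mu$ is unknown and $\Sig$ is known, possibly singular, with $\Sigma_{ii}\le 1$. Correlation matrices are the main case. Write $I_1=\{i:\mu_i\ne0\}$ and $s=|I_1|$. The target is
\[
\pi=s/m.
\]
We seek an estimator that rarely exceeds $\pi$, whatever $\bm\mu$ is, and whose ratio to $\pi$ tends to one for signals as weak as possible. The set $I_1$ is fixed and may be aligned with $\Sig$ in the least favorable way.

Under independence, \citet{MR06} obtained such lower bounds from the empirical process. \citet{CJL07} then showed that, for signals of a common intensity, consistent estimation is possible throughout the detectable region of \citet{I97} and \citet{DJ04}. \citet{CV19} studied tests and estimators of the sparsity level for general means.

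For arbitrary $\Sig$, \citet{J23} extended the method of \citet{MR06}, measuring dependence by the mean absolute correlation. The work closest to ours is \citet{BJ25}, who combine that method with the principal factor approximation (PFA) of \citet{FHG12}. Related problems under dependence include detection of randomly located signals \citep{HJ10}, minimax detection rates under equal or grouped correlation \citep{KG21}, and empirical Bayes estimation \citep{HZ26}.

The results of \citet{BJ25} leave three questions. Can the gain from factor adjustment be obtained when many factors are present and none is observed? Which factors should be removed? And is the resulting boundary the best possible? This paper answers them as follows.
\begin{itemize}
\item Theorem \ref{thm:main} gives a finite-sample lower bound for $\pi$ that is consistent above an explicit spectral boundary, for every $\Sig$. It needs no input on the factors, their number, the sparsity or the intensity.
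\item Corollary \ref{cor:pfa} expresses this boundary in the parameters of PFA. It recovers the consistency regions of \citet{BJ25}, for observed and for estimated factors, and enlarges both.
\item Theorem \ref{thm:sharp} shows that the boundary is minimax sharp for every spectral profile. Corollary \ref{cor:price} identifies an unavoidable cost of not observing the factors.
\end{itemize}

The method rests on a simple observation. A random set containing each variable with probability somewhat below $1/s$ is unlikely to contain a signal. Regressing on this set therefore leaves the mean vector unchanged, and it cuts every large eigenvalue of $\Sig$ down to roughly $s$. The remaining dependence is handled by grouping the variables according to the part of the spectrum on which they load.

Section \ref{sec:old} recalls the earlier results. Section \ref{sec:new} presents the estimator and its consistency, and Section \ref{sec:sharp} gives the impossibility results. Section \ref{sec:conc} concludes. All proofs are in the Appendix.

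\section{Existing lower bound estimators}\label{sec:old}

We use the calibration
\begin{equation}\label{sparse}
s=m^{1-\gamma+o(1)},\qquad \gamma\in(0,1),
\end{equation}
with one of the following conditions on the signals, where $h>0$:
\begin{align}
\mu_i&=\sqrt{2h\log m}\quad\text{for all } i\in I_1, \tag{E}\\
\mu_i&\ge\sqrt{2h\log m}\quad\text{for all } i\in I_1. \tag{U}
\end{align}
Fix a spectral decomposition $\Sig=\sum_j\lambda_j\uu_j\uu_j^T$ with $\lambda_1\ge\dots\ge\lambda_m$, and let $u_{ji}$ be the $i$th entry of $\uu_j$. With $K$ factors, PFA writes $\mathbf X-\mathbf{BW}\sim N(\bm\mu,\mathbf A)$. Here $\mathbf B$ has columns $\sqrt{\lambda_j}\uu_j$ for $j\le K$, the vector $\mathbf W\sim N(\mathbf 0,\mathbf I_K)$ is latent, and $\mathbf A=\sum_{j>K}\lambda_j\uu_j\uu_j^T$. The largest residual variance is
\begin{equation}\label{sigma}
\sigma_K^2=\max_i\sum_{j>K}\lambda_ju_{ji}^2 .
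\end{equation}
In the notation of \citet{BJ25}, $a_{\min}=1/\sigma_K$. Let $\tilde\Sig$ be the correlation matrix of $\mathbf A$, and define $\tilde\eta$ by $\sum_{i,j}|\tilde\Sigma_{ij}|=m^{2-\tilde\eta}$.

The estimators of \citet{MR06} and \citet{J23} count the exceedances of a threshold and subtract an upper confidence bound for the contribution of the noise. Theorem 3.1 of \citet{BJ25} applies them to the standardized entries of $\mathbf X-\mathbf{BW}$. It gives a lower bound that is consistent under (E) if
\begin{equation}\label{BJ}
a_{\min}^2\,h>[\gamma-(\tilde\eta-\gamma)_+]_+ .
\end{equation}
We call this the oracle condition, because the estimator uses $\mathbf W$. The case $K=0$ is their Proposition 3.1.

Their Theorems 4.1 and 4.2 estimate $\mathbf W$. These results use thresholds that depend on $\gamma$. Among other conditions, they require that the rows $\mathbf b_i^T$ of $\mathbf B$ satisfy
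\[
\sup_{\|\mathbf v\|_2=1}m^{-1}\sum_i\II\{|\mathbf b_i^T\mathbf v|\le c\}\to0
\]
for a fixed $c>0$. This excludes every $K\ge2$. Indeed, $\|\mathbf b_i\|_2\le1$, so the average of each indicator over $\mathbf v$ on a great circle is at least $\min(c,1)/2$.

To describe the benchmark under independence, define for $\nu,\xi\ge0$
\begin{equation}\label{psi}
\psi(\nu,\xi)=
\begin{cases}
(\nu/2-\xi)_+, & \nu\le4\xi,\\
(\sqrt\nu-\sqrt\xi)^2, & \nu>4\xi .
\end{cases}
\end{equation}
This is the detection boundary in $h$ for $m^\xi$ signals among $m^\nu$ independent variables. In the independent two-point mixture model, \citet{CJL07} attain $\psi(1,1-\gamma)$ for $\gamma>1/2$, whereas (\ref{BJ}) requires $h>2\gamma-1$.

\section{Proportion estimation using the whole spectrum}\label{sec:new}

We first state the boundary, then describe the dependence adjustment, and finally define the estimator.

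\subsection{Joint effects of sparsity, intensity and the spectrum}

Call a sequence $k=k_m\in\{0,\dots,m\}$ \emph{removable} if, for some $c>0$ and all large $m$,
\begin{equation}\label{removable}
\max_i\sum_{j\le k}\min(\lambda_j,m^{1-\gamma})\,u_{ji}^2\le m^{-c}.
\end{equation}
The choice $k=0$ is always removable. So is any $k$ with $\lambda_k\ge m^{1-\gamma+c}$, because $\sum_j\lambda_ju_{ji}^2\le1$. Weaker factors are removable when their loadings are spread out, for instance when $\max_i\sum_{j\le k}u_{ji}^2\le m^{\gamma-1-c}$.

Given $k$, put, for each $j\ge1$ with $\lambda_{k+j}>0$,
\[
\nu_j=\log_m j,\qquad \xi_j=(1-\gamma-\log_m\lambda_{k+j})_+ ,
\]
where $\log_m x=\log x/\log m$. With an empty maximum read as zero, define
\begin{equation}\label{boundary}
h_E=\limsup_{m\to\infty}\max_j\ \sigma^2_{k+j-1}\,\psi(\nu_j,\xi_j),\qquad
h_U=\limsup_{m\to\infty}\max_j\ \sigma^2_{k+j-1}\,(\nu_j-2\xi_j)_+ .
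\end{equation}
These numbers depend on $\Sig$ only through its \emph{spectral profile} $(\lambda_{k+j},\sigma^2_{k+j-1})_{j\ge1}$. Lemma \ref{lem:psi} gives $h_E\le h_U\le2h_E$.

To interpret (\ref{boundary}), suppose that $j$ factors with eigenvalue $\lambda$ are supported on $j$ disjoint blocks of about $\lambda$ variables each. The signals can fill about $s/\lambda$ of these blocks. This embeds an independent problem with $m^{\nu_j}$ variables and $m^{\xi_j}$ signals. Our results show that no matrix with a given profile is harder than the hardest of these embedded problems.

For the converse statements, we say that $\pi$ is \emph{not estimable} at $(\gamma,h)$ if there are integers $s_m=m^{1-\gamma+o(1)}$ such that every estimator $\tilde\pi$ satisfies
\[
\liminf_{m\to\infty}\max_{\bm\mu}\PP(|\tilde\pi/\pi-1|>1/4)\ge1/2 .
\]
The maximum is over all $\bm\mu$ satisfying (E) with $s\in\{s_m,2s_m\}$. The estimator may be randomized, may use $\gamma$, $h$ and $s_m$, and need not be a lower bound.

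\subsection{Dependence adjustment via a random reference set}

For $m\ge3$ and a level $\alpha\in(0,1)$, set
\begin{gather*}
q=\lceil\log\log m\rceil,\qquad \delta=m^{-1/q},\qquad L=\lceil\log_2(m+1)\rceil,\\
\TT=\{1,\dots,\lceil2\sqrt{\log m}\,\rceil\},\qquad \beta=\frac{\alpha}{5(L+1)^2|\TT|}.
\end{gather*}
Then $\delta\le1/e$ and $\delta=m^{-o(1)}$, and $\delta$ tends to zero faster than any power of $1/\log m$.

Let $n\ge1$ be a trial upper bound for $s$. Form a \emph{reference set} $R$ by including each index with probability $\beta/n$, independently of the other indices and of $\mathbf X$. Define
\begin{equation}\label{Y}
\mathbf Y=\mathbf X-\Sig_{\cdot R}\Sig_{RR}^{+}\mathbf X_R,\qquad
\Gam=\Sig-\Sig_{\cdot R}\Sig_{RR}^{+}\Sig_{R\cdot},\qquad
\omega=\frac{4n\log m}{\beta\delta^2},
\end{equation}
where $+$ denotes the Moore--Penrose inverse. Nothing is subtracted if $R$ is empty.

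\begin{lemma}\label{lem:ref}
(a) With probability at least $1-\beta s/n$, we have $R\cap I_1=\emptyset$. Given any such $R$, $\mathbf Y\sim N(\bm\mu,\Gam)$.

(b) With probability at least $1-1/m$, in the positive semidefinite order,
\begin{equation}\label{cap}
\Gam\preceq(1-\delta)^{-1}\sum_j\min(\lambda_j,\omega)\,\uu_j\uu_j^T .
\end{equation}
\end{lemma}

The reference variables act as negative controls in the sense of \citet{GS12}, although no variable is known in advance to be noise. Conditioning on random coordinates to reduce dependence is known as pinning \citep{M08,RT12}. Part (b) is a standard type of bound for the Nystr\"om approximation \citep{AM15,RCR15,MM17}, and we prove the version that we need. Its value here is that the adjusted vector is exactly Gaussian with mean $\bm\mu$, so there is no factor estimation error to control.

Next we divide the variables into strata. Let $k^{(n)}$ be the largest $k\le m$ with
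\[
\max_i\sum_{j\le k}\min(\lambda_j,\omega)u_{ji}^2\le\delta^6 .
\]
For $l=0,\dots,L-1$, band $l$ consists of the indices $j\le m$ with $2^l\le j-k^{(n)}<2^{l+1}$. Assign variable $i$ to the stratum $J_l$ if $l$ is the first band for which
\begin{equation}\label{strata}
\sum_{j\in\text{band }l}\min(\lambda_j,\omega)u_{ji}^2>\delta^6 ,
\end{equation}
and to $J_L$ if there is no such band. In each nonempty stratum, equalize the variances using new independent standard normal variables $e_i$:
\begin{equation}\label{Z}
v_l=\max\Big\{\delta,\ \max_{i\in J_l}\Gamma_{ii}\Big\},\qquad
Z_i=\frac{Y_i+\sqrt{v_l-\Gamma_{ii}}\;e_i}{\sqrt{v_l}},\quad i\in J_l .
\end{equation}
Given a reference set without signals, $(Z_i)_{i\in J_l}$ is Gaussian with means $\mu_i/\sqrt{v_l}$, unit variances and known off-diagonal correlations $\Gamma_{ii'}/v_l$.

\subsection{The estimator and its consistency}\label{sec:est}

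We first define a count for one stratum. Let $(Z_i)_{i\in J}\sim N(\bm\theta,\mathbf C)$, where $\mathbf C$ is a known correlation matrix, and put
\[
N=|J|\le m,\qquad D=\max_{i\in J}\#\{i'\in J:|C_{ii'}|>\delta\}\ge1 .
\]
Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Let $\He_r$ be the monic Hermite polynomials orthogonal under $\phi$. The projection of $\II\{z>t\}$ on the polynomials of degree less than $q$ is
\[
c_t(z)=\bar\Phi(t)+\phi(t)\sum_{r=1}^{q-1}\frac{\He_{r-1}(t)\He_r(z)}{r!}.
\]
Let $[z]$ be the point of $[-z_0,z_0]$ nearest to $z$, where $z_0=\sqrt{2\log(m/\beta)}$. Define
\[
\hat\Lambda_t=\sum_{i\in J}\big(\II\{Z_i>t\}-c_t([Z_i])\big),\qquad b_t=\max_{|z|\le z_0}|c_t(z)| .
\]
Subtracting $c_t$ suppresses the effect of small correlations on the noise variables. This use of Hermite expansions follows \citet{DT89}, \citet{S10} and \citet{DR16}; see also \citet{SS18}. Finally, let $Q(p)=\bar\Phi(\bar\Phi^{-1}(p)+1)$, with $Q(0)=0$ and $Q(1)=1$, and let
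\[
\Delta_t(x,p)=xb_t+\beta^{-1/2}\Big\{\sqrt{2ND\bar\Phi(t)}+\sqrt{Dxp}+\sqrt{m^{4\delta}-1}\;xp+1\Big\}.
\]
An integer $x\in\{0,\dots,N\}$ is \emph{retained} if both of the following hold.
\begin{enumerate}
\item[(R1)] $\sum_{i\in J}\II\{Z_i>t\}\le x+N\bar\Phi(t)/\beta$ for all $t\in\TT$.
\item[(R2)] There are numbers $p_t\in[0,1]$ such that $|\hat\Lambda_t-xp_t|\le\Delta_t(x,p_t)$ for all $t\in\TT$, and $p_{t+1}\ge Q(p_t)$ whenever $t,t+1\in\TT$.
\end{enumerate}
The count $\hat s_J$ is the smallest retained integer, or zero if there is none or $J$ is empty. Condition (R1) is the first-moment bound used by \citet{J23}. In (R2), $p_t$ stands for the average probability that a signal exceeds $t$. The comparison of adjacent thresholds is the idea of \citet{CJL07}.

Carry out (\ref{Y})--(\ref{Z}) for each $n=1,2,4,\dots,2^L$, and let $\hat s_{n,l}$ be the count for stratum $J_l$. Our estimator is
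\begin{equation}\label{estimator}
\hat\pi=\frac1m\max_{n}\ \min\Big\{n,\ \sum_{l=0}^L\hat s_{n,l}\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Consider model (\ref{model}). For every $m\ge3$, $\alpha\in(0,1)$, $\Sig$ and $\bm\mu\in\mathbb R^m$,
\begin{equation}\label{valid}
\PP(\hat\pi\le\pi)\ge1-\alpha .
\end{equation}
Suppose further that (\ref{sparse}) holds and that $\alpha=\alpha_m\ge(\log m)^{-C}$ for a constant $C$. Compute $h_E$ and $h_U$ from any removable sequence $k$. If (E) holds with $h>h_E$, or (U) holds with $h>h_U$, then
\begin{equation}\label{consistent}
\PP(\hat\pi>(1-\epsilon)\pi)\to1\qquad\text{for every }\epsilon>0 .
\end{equation}
In particular, $\PP((1-\epsilon)\pi<\hat\pi\le\pi)\to1$ if also $\alpha_m\to0$.
\end{theorem}

The theorem holds along every sequence of signal sets, so the convergence is uniform over the signal locations. The sequence $k$ enters only the analysis, and the estimator attains the best of the resulting boundaries.

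From now on, (\ref{sparse}) and the condition on $\alpha_m$ are in force. To compare with (\ref{BJ}), let $K=K_m$ be any number of factors. Choose constants $a\ge1$ and $\eta',\zeta\ge0$ with
\begin{equation}\label{pfa}
\sigma_K^2\le a^{-2}+o(1),\qquad \sum_{j>K}\lambda_j^2\le m^{2-\eta'+o(1)},\qquad
\min(\lambda_{K+1},m^{1-\gamma})\le m^{1-\gamma-\zeta+o(1)} .
\end{equation}
This is no restriction. Since $\sum_{j>K}\lambda_j^2=\sum_{i,j}A_{ij}^2\le\sum_{i,j}|\tilde\Sigma_{ij}|$, one can always take $\eta'=\tilde\eta$, $\zeta=0$ and any finite $a\in[1,\liminf a_{\min}]$.

\begin{corollary}\label{cor:pfa}
Under (\ref{pfa}), let $H=[\gamma-(\eta'-\gamma)_+]_+$. Suppose that either (U) holds with $a^2h>H$, or (E) holds with
\begin{equation}\label{improved}
a^2h>\psi(H+2\zeta,\zeta)=
\begin{cases}
H/2, & H\le2\zeta,\\
(\sqrt{H+2\zeta}-\sqrt\zeta)^2, & H>2\zeta .
\end{cases}
\end{equation}
Then (\ref{consistent}) holds in each of the following cases.
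\begin{enumerate}
\item[(i)] The factors are observed, and $\hat\pi$ is computed from $\mathbf X-\mathbf{BW}$ and $\mathbf A$.
\item[(ii)] The factors are not observed, and $K$ is removable.
\item[(iii)] The factors are not observed, $K\le m^{\kappa+o(1)}$ with $\kappa\ge0$, and $h>\min(\kappa,\gamma)$.
\end{enumerate}
\end{corollary}

With $\eta'=\tilde\eta$ and $\zeta=0$, case (i) gives the oracle condition (\ref{BJ}). The right side of (\ref{improved}) is strictly below $H$ whenever $H$ and $\zeta$ are positive, and a larger $\eta'$ may lower it further. Case (ii) gives the same boundary from $\mathbf X$ alone, however many factors there are. Case (iii) with $\kappa=0$ covers any $m^{o(1)}$ factors with no condition on the loadings. It therefore contains the consistency regions of Theorems 4.1 and 4.2 of \citet{BJ25}.

\medskip
\noindent{\bf Illustrative examples.} The next corollary treats three common structures. The second is the example of \citet{BJ25}.

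\begin{corollary}\label{cor:ex}
Assume (E).
\begin{enumerate}
\item[(a)] Let $\Sig=\mathbf F+v\mathbf I$, where $v>0$ is fixed and $\mathbf F\succeq0$ has rank $K$. Suppose that $K$ is removable or $K\le m^{o(1)}$. Then (\ref{consistent}) holds if $h>v\psi(1,1-\gamma)$, and $\pi$ is not estimable if $h<v\psi(1,1-\gamma)$.
\item[(b)] Let $\Sig$ be a block diagonal correlation matrix with common block size $m^{d+o(1)}$, $d\in(0,1]$, and correlation $\rho\in(0,1)$ within blocks. If $\gamma>1-d$, then (a) applies with $v=1-\rho$. If $\gamma\le1-d$, then (\ref{consistent}) holds for $h>\psi(1-d,1-d-\gamma)$, and $\pi$ is not estimable for $h<\rho\,\psi(1-d,1-d-\gamma)$.
\item[(c)] Let the noise be a fixed stationary sequence with unit variance whose spectral density is in $L^p$ for some $p>1$. Then (\ref{consistent}) holds if $h>\psi(1,1-\gamma)$.
\end{enumerate}
\end{corollary}

In (b), the oracle condition is $h>(1-\rho)(2\gamma-1)_+$. Take $d=\rho=1/2$. At $\gamma=0.7$ it requires $h>0.2$, while the exact boundary, attained without the factors, is $0.1$. At $\gamma=0.5$ it allows every $h>0$, while no estimator based on $\mathbf X$ is uniformly consistent for $h<0.25$. Part (c) includes fractional Gaussian noise with any Hurst index. Thus the boundary for independent noise is reached even when correlations decay like an arbitrarily small power of the lag.

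\subsection{Implementation}

For each $n$, the estimator requires one regression and one search over $x$ in each stratum. Since $Q$ is increasing, (R2) can be checked by choosing the smallest feasible $p_t$ for $t=1,2,\dots$ in turn. Each step involves two quadratic inequalities in $\sqrt{p_t}$. Given the spectral decomposition, the number of elementary operations and evaluations of $\Phi$ and $\Phi^{-1}$ is polynomial in $m$.

The estimator is randomized. Its conditional median given $\mathbf X$ is not, and by Markov's inequality each one-sided error probability of this median is at most twice that of $\hat\pi$.

\section{Sharpness of the boundary}\label{sec:sharp}

The impossibility results place the signals on whole blocks of correlated variables. The role of group structure in sparse detection was identified by \citet{KG21}, and the calculation for the embedded independent problem goes back to \citet{I97}. Write $\mathbf 1_G$ for the indicator vector of a set $G$.

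\begin{proposition}\label{prop:lower}
Let $G_1,\dots,G_N$ be $N=m^{\nu+o(1)}$ disjoint sets of common size $m^{d+o(1)}$, where $0\le d\le1-\gamma$. Suppose that $\Sig\succeq v\sum_{j\le N}\mathbf 1_{G_j}\mathbf 1_{G_j}^T$ for a constant $v>0$. If $h<v\psi(\nu,1-\gamma-d)$, then $\pi$ is not estimable.
\end{proposition}

In the next statement, eigenvalues and residual variances with index above $m$ are zero.

\begin{theorem}\label{thm:sharp}
Take any sequence of correlation matrices $\Sig$, any removable $k$, and any $0<h<h_E$. Along a subsequence of $m$, there are correlation matrices $\Sig'$ such that
\begin{enumerate}
\item[(i)] $k'=1$ is removable for $\Sig'$;
\item[(ii)] the profile of $\Sig'$ is dominated by that of $\Sig$, meaning that $\lambda'_{k'+j}\le\lambda_{k+j}$ and $\sigma'^2_{k'+j-1}\le\sigma^2_{k+j-1}$ for all $j\ge1$;
\item[(iii)] $\pi$ is not estimable at $(\gamma,h)$ under $\Sig'$.
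\end{enumerate}
\end{theorem}

By Lemma \ref{lem:psi}, $h_E$ is nondecreasing in the profile. For $h>h_E$, Theorem \ref{thm:main} therefore gives consistency under every sequence of matrices whose profile, after removable factors, is dominated by the given one. Theorem \ref{thm:sharp} shows that no estimator has this property for $h<h_E$. In this sense $h_E$ is the exact minimax boundary for each profile.

The additional condition in Corollary \ref{cor:pfa}(iii) cannot be dropped either.

\begin{corollary}\label{cor:price}
Let $0<\kappa\le\gamma$ and $\rho\in(0,1)$. There are correlation matrices for which PFA with $K=m^{\kappa+o(1)}$ factors gives $a_{\min}^2\ge1/(1-\rho)$ and $\tilde\eta=1-o(1)$, but $\pi$ is not estimable for any $h<\rho\kappa$.
\end{corollary}

Given any $h<\kappa$, we can choose $\rho$ so close to one that $h<\rho\kappa$ and (\ref{BJ}) both hold. The oracle estimator is then consistent, although no estimator based on $\mathbf X$ is. The constant $\min(\kappa,\gamma)$ is thus the best possible.

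\section{Conclusion}\label{sec:conc}

The spectral profile determines the minimax intensity at which sparse signals of equal size can be counted, and one finite-sample lower bound attains this boundary for every covariance matrix. On the scale of the phase diagram, this also addresses the choice of the number of factors, which \citet{BJ25} leave open. Factors with eigenvalues polynomially above $s$ can all be removed, and the worst-case cost of the others is given by (\ref{boundary}).

Some limits should be noted. The boundary is exact for each profile and for each matrix in Corollary \ref{cor:ex}(a), but a particular matrix may be easier than the worst one with its profile. For example, a factor $\rho$ separates our two bounds in Corollary \ref{cor:ex}(b) when $\gamma\le1-d$. Under (U), the boundary is determined only within a factor of two. Finally, the constants in the estimator were chosen for the proofs and are conservative. We have not studied its numerical performance.

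\section{Appendix: Proofs}

\subsection{Preliminary lemmas}

We use two published inequalities.

\emph{Matrix Chernoff inequality} \citep[Theorem 1.1]{T12}. Let $\mathbf S$ be a finite sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $1/\tau$, with $\EE\mathbf S=\mathbf I$. Then $\PP(\lambda_{\min}(\mathbf S)\le1-\delta)\le me^{-\delta^2\tau/2}$.

\emph{Gaussian hypercontractivity} \citep{N73}, combined with H\"older's inequality. If $(U,V)$ is standard bivariate normal with correlation at most $\delta\le1$ in absolute value, then for all Borel sets $A,B$,
\begin{equation}\label{hyper}
\PP(U\in A,V\in B)\le\{\PP(U\in A)\PP(V\in B)\}^{1/(1+\delta)} .
\end{equation}

\begin{lemma}\label{lem:psi}
Let $M_\xi(g)=\max_{0\le y\le\sqrt\xi}\{(\sqrt g+y)^2-2y^2\}$ for $g\ge0$. This function is strictly increasing in $g$, and
\[
M_\xi(\psi(\nu,\xi))=(\nu-2\xi)_+ .
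\]
As a function of the pair $((\nu-2\xi)_+,\xi)$, $\psi$ is continuous, increasing in the first argument and nonincreasing in the second. Also $\psi\le(\nu-2\xi)_+\le2\psi$, and the first inequality is strict if $\psi>0$ and $\xi>0$.
\end{lemma}

\noindent{\bf Proof:} The maximum is attained at $y=\min(\sqrt g,\sqrt\xi)$. Thus $M_\xi(g)=2g$ for $g\le\xi$, and $M_\xi(g)=(\sqrt g+\sqrt\xi)^2-2\xi$ otherwise. Substituting (\ref{psi}) gives the identity. Continuity is clear from (\ref{psi}). The other claims hold because $M_\xi(g)$ is nondecreasing in $\xi$ and $g\le M_\xi(g)\le2g$, with $g<M_\xi(g)$ when $g,\xi>0$. \hfill$\square$

\medskip
The next two lemmas concern a single stratum, as in Section \ref{sec:est}. Write
\[
S=\{i\in J:\theta_i\ne0\},\qquad s_J=|S|,\qquad \Lambda_t=\sum_{i\in S}\bar\Phi(t-\theta_i),\qquad \bar p_t=\Lambda_t/s_J ,
\]
with $\bar p_t=0$ if $s_J=0$.

\begin{lemma}\label{lem:cover}
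For every $\bm\theta$, there is an event $\mathcal E$ of probability at least $1-4|\TT|\beta$ on which $x=s_J$ satisfies (R1) and satisfies (R2) with $p_t=\bar p_t$. In particular, on $\mathcal E$ the integer $\hat s_J$ is retained and $\hat s_J\le s_J$.
\end{lemma}

\noindent{\bf Proof:} Fix $t\in\TT$. By Markov's inequality, at most $N\bar\Phi(t)/\beta$ noise variables exceed $t$, except with probability $\beta$. This gives (R1) at $t$.

\emph{Noise variables.} The function $f_t(z)=\II\{z>t\}-c_t(z)$ has no Hermite component of degree below $q$, and its squared norm under $\phi$ is at most $\bar\Phi(t)$. For $i,i'\notin S$ we have $\EE[\He_r(Z_i)\He_{r'}(Z_{i'})]=r!\,C_{ii'}^r\II\{r=r'\}$. Hence
\[
\EE\Big(\sum_{i\notin S}f_t(Z_i)\Big)^2\le\bar\Phi(t)\sum_{i,i'}|C_{ii'}|^q
\le\bar\Phi(t)(ND+N^2\delta^q)\le2ND\bar\Phi(t),
\]
since $\delta^q=1/m$. Except with probability $\beta$,
\begin{equation}\label{nullpart}
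\Big|\sum_{i\notin S}f_t(Z_i)\Big|\le\beta^{-1/2}\sqrt{2ND\bar\Phi(t)} .
\end{equation}

\emph{Signal variables.} Let $V_t=\sum_{i\in S}\II\{Z_i>t\}$ and $P_i=\bar\Phi(t-\theta_i)$, so that $\EE V_t=\Lambda_t$. The covariance of the indicators for $i$ and $i'$ is at most $P_i$. The pairs with $|C_{ii'}|>\delta$ therefore contribute at most $D\Lambda_t$ to $\mathrm{Var}(V_t)$. For any other pair, (\ref{hyper}) bounds the covariance by $w^{1/(1+\delta)}-w$, where $w=P_iP_{i'}$. This is at most $(m^{4\delta}-1)w$ if $w\ge m^{-4}$, and at most $m^{-2}$ otherwise. Thus
\[
\mathrm{Var}(V_t)\le D\Lambda_t+(m^{4\delta}-1)\Lambda_t^2+1 .
\]
Except with probability $\beta$,
\begin{equation}\label{sigpart}
|V_t-\Lambda_t|\le\beta^{-1/2}\big\{\sqrt{D\Lambda_t}+\sqrt{m^{4\delta}-1}\,\Lambda_t+1\big\}.
\end{equation}

\emph{Combining the bounds.} Except with probability $me^{-z_0^2/2}=\beta$, every noise variable has $[Z_i]=Z_i$. In that case, for all $t$,
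\[
\hat\Lambda_t=\sum_{i\notin S}f_t(Z_i)+V_t-\sum_{i\in S}c_t([Z_i]) .
\]
The last sum is at most $s_Jb_t$ in absolute value. With (\ref{nullpart}) and (\ref{sigpart}), this gives $|\hat\Lambda_t-\Lambda_t|\le\Delta_t(s_J,\bar p_t)$. The exceptional probabilities add up to at most $(3|\TT|+1)\beta$.

Finally, $Q'(p)=\exp\{-\bar\Phi^{-1}(p)-1/2\}$ is increasing, so $Q$ is convex. Since $\bar\Phi(t+1-\theta_i)=Q(P_i)$, Jensen's inequality gives $\bar p_{t+1}\ge Q(\bar p_t)$. \hfill$\square$

\begin{lemma}\label{lem:power}
Let $\alpha\ge(\log m)^{-C}$. Consider a sequence of strata with
\[
N\le m^{\nu+d+o(1)},\qquad D\le m^{d+o(1)},\qquad s_J=m^{\xi+d+o(1)},
\]
where $\nu\in[0,1]$ and $d,\xi\ge0$. Suppose that $\theta_i\ge\sqrt{2g\log m}$ for all $i\in S$, and that either
\begin{enumerate}
\item[(i)] $g>(\nu-2\xi)_+$, or
\item[(ii)] $g>\psi(\nu,\xi)$ and the $\theta_i$, $i\in S$, have a common value $\theta$.
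\end{enumerate}
Then $\PP(\hat s_J\le(1-\epsilon)s_J)=o(1/\log m)$ for each $\epsilon\in(0,1)$.
\end{lemma}

\noindent{\bf Proof:} Since $4|\TT|\beta=O((\log m)^{-2})$, we may work on $\mathcal E$. Let $x=\hat s_J\le s_J$, and let $(p_t)$ satisfy (R2) for this $x$. The representation $\He_r(z)=\EE(z+\mathrm iU)^r$, with $U$ standard normal, gives $|\He_r(z)|\le(|z|+\sqrt r)^r$. Hence, for large $m$ and all $t\in\TT$,
\begin{equation}\label{bt}
b_t\le q(2\log m)^{2q}e^{-t^2/2}=m^{o(1)}e^{-t^2/2}.
\end{equation}

Call a sequence of thresholds $t\in\TT$ \emph{good} if, for some $c>0$ and all large $m$,
\[
\max\Big\{s_Jb_t,\ \sqrt{ND\bar\Phi(t)},\ D\Big\}\le m^{-c}\Lambda_t .
\]
The quantity $1/\beta$ is at most a power of $\log m$, and $m^{4\delta}-1$ tends to zero faster than any power of $1/\log m$. At a good threshold, for large $m$, we therefore have
\[
\Delta_t(x',p)\le(\log m)^{-2}(\Lambda_t+x'p)\qquad\text{for all }x'\le s_J,\ p\in[0,1].
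\]
Apply this to $(x,p_t)$ and to $(s_J,\bar p_t)$. The triangle inequality gives $|xp_t-\Lambda_t|\le(\log m)^{-2}(3\Lambda_t+xp_t)$, so
\begin{equation}\label{match}
xp_t=\Lambda_t\{1+O((\log m)^{-2})\},
\end{equation}
with a nonrandom bound on the error term.

\emph{Case (i).} Choose $g'$ with $(\nu-2\xi)_+<g'<\min(g,2)$, and let $t=\lceil\sqrt{2g'\log m}\,\rceil\in\TT$. Each signal fails to exceed $t$ with probability at most $m^{-c}$, for some $c>0$. Thus $\Lambda_t\sim s_J$.

If $\xi>0$, then $t$ is good, by (\ref{bt}) and because $\nu/2+d-g'/2<\xi+d$. Hence $x\ge xp_t=(1-o(1))s_J$.

If $\xi=0$, then $N\bar\Phi(t)/\beta\le m^{\nu+d-g'+o(1)}=o(s_J)$. By Markov's inequality, at least $(1-\epsilon/2)s_J$ signals exceed $t$, except with probability $2m^{-c}/\epsilon$. Then (R1) gives $x>(1-\epsilon)s_J$ for large $m$.

\emph{Case (ii).} It suffices to consider subsequences along which $\theta^2/(2\log m)\to g_0\in[g,\infty]$. If $g_0>(\nu-2\xi)_+$, case (i) applies. Otherwise $\psi(\nu,\xi)<g_0\le\nu-2\xi$, which forces $\xi>0$. By Lemma \ref{lem:psi}, there is a $y$ with
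\[
0<y<\sqrt\xi,\qquad (\sqrt{g_0}+y)^2-2y^2>\nu-2\xi .
\]
Take $t=\lceil(\sqrt{g_0}+y)\sqrt{2\log m}\,\rceil$. Since $(\sqrt{g_0}+y)^2\le2g_0+2\xi\le2\nu-2\xi<2$, both $t$ and $t+1$ lie in $\TT$ for large $m$. Both $\Lambda_t$ and $\Lambda_{t+1}$ equal $m^{d+\xi-y^2+o(1)}$. Up to $o(1)$, the three quantities in the definition of a good threshold have exponents at most
\[
d+\xi-(\sqrt{g_0}+y)^2,\qquad d+\frac{\nu-(\sqrt{g_0}+y)^2}{2},\qquad d .
\]
Each is less than $d+\xi-y^2$, so $t$ and $t+1$ are good.

Put $w=\bar\Phi(t-\theta)\to0$ and $F(p)=Q(p)/p$, so that $\Lambda_{t+1}/\Lambda_t=F(w)$. By (\ref{match}), $x$ and $p_t$ are positive. By (R2) and (\ref{match}),
\begin{equation}\label{ratio}
F(p_t)\le p_{t+1}/p_t=F(w)\{1+O((\log m)^{-2})\}.
\end{equation}
Suppose that $x\le(1-\epsilon)s_J$. Then (\ref{match}) gives $p_t\ge(1+\epsilon)w$ for large $m$. The function $F$ is nondecreasing because $Q$ is convex and $Q(0)=0$. For $p\in[w,(1+\epsilon)w]$ and large $m$, the point $z=\bar\Phi^{-1}(p)$ lies in $[2,t]$. The bounds $z\le\phi(z)/\bar\Phi(z)\le z+1/z$ yield
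\[
\frac{\mathrm d\log F(p)}{\mathrm d\log p}
=\frac{\phi(z+1)/\bar\Phi(z+1)}{\phi(z)/\bar\Phi(z)}-1
\ge\frac{z+1}{z+1/2}-1\ge\frac1{2t+1}.
\]
Thus $F(p_t)\ge(1+\epsilon)^{1/(2t+1)}F(w)$. As $t=O(\sqrt{\log m})$, this contradicts (\ref{ratio}) for large $m$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:ref}}

The probability bound in (a) is a union bound. If $\bm\mu_R=\mathbf 0$, then $\mathbf Y-\bm\mu$ is the residual from the regression of $\mathbf X-\bm\mu$ on its coordinates in $R$. It is centered Gaussian with covariance $\Gam$.

For (b), let $p=\beta/n$ and let $\mathbf w_i$ be the $i$th column of $\Sig^{1/2}$, so that $\|\mathbf w_i\|_2\le1$. The matrix $\hat\Sig=p^{-1}\sum_{i\in R}\mathbf w_i\mathbf w_i^T$ has mean $\Sig$. We have $\Gam=\Sig^{1/2}\bm\Pi\Sig^{1/2}$, where $\bm\Pi$ projects on the orthogonal complement of $\{\mathbf w_i:i\in R\}$. This complement is the kernel of $\hat\Sig$, so $\bm\Pi\preceq\omega(\hat\Sig+\omega\mathbf I)^{-1}$. Now consider
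\[
\mathbf S=(\Sig+\omega\mathbf I)^{-1/2}(\hat\Sig+\omega\mathbf I)(\Sig+\omega\mathbf I)^{-1/2},
\]
which has mean $\mathbf I$. After its deterministic part is split into sufficiently many equal pieces, $\mathbf S$ is a sum of independent positive semidefinite matrices of norm at most $1/(p\omega)$. By the matrix Chernoff inequality, $\mathbf S\succeq(1-\delta)\mathbf I$ except with probability $me^{-\delta^2p\omega/2}=1/m$. On this event,
\[
\Gam\preceq(1-\delta)^{-1}\omega\,\Sig^{1/2}(\Sig+\omega\mathbf I)^{-1}\Sig^{1/2}.
\]
Since $\omega\lambda/(\lambda+\omega)\le\min(\lambda,\omega)$, (\ref{cap}) follows. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

\emph{The lower bound property.} A term of (\ref{estimator}) with $n\le s$ never exceeds $s$. For $n>s$, the reference set meets $I_1$ with probability at most $\beta$. Given any other reference set, Lemma \ref{lem:cover} applies to each stratum. The strata partition the variables, so
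\[
\PP(\hat\pi>\pi)\le(L+1)\{\beta+4(L+1)|\TT|\beta\}\le\alpha .
\]

\emph{Reduction to one trial value.} To prove (\ref{consistent}), fix the power of two $n\in[s,2s)$. Then $\omega=m^{1-\gamma+o(1)}$. Since $\delta^6=m^{-o(1)}$, (\ref{removable}) implies $k^{(n)}\ge k$ for large $m$. With probability at least $1-\beta-1/m\to1$, the set $R$ misses $I_1$ and satisfies (\ref{cap}). We condition on such an $R$. The bounds below hold for large $m$, uniformly in $R$ and $l$.

\emph{The size and variance of a stratum.} Let $J_l$ be nonempty with $l<L$. Write the first index of band $l$ as $k+j$, so that $j=k^{(n)}-k+2^l\ge2^l$. Put $\bar\lambda=\min(\lambda_{k+j},\omega)$. The left side of (\ref{strata}) is at most $\bar\lambda$ for each $i$, and its sum over $i$ is at most $2^l\bar\lambda$. Therefore
\begin{equation}\label{size}
\bar\lambda>\delta^6,\qquad |J_l|\le\delta^{-6}j\bar\lambda .
\end{equation}
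Split the sum in (\ref{cap}) as $\mathbf M_1+\mathbf M_2$, where $\mathbf M_1$ contains the terms with index below $k+j$. By the definition of the strata, $(\mathbf M_1)_{ii}\le(L+1)\delta^6$ for $i\in J_l$. As $\mathbf M_1\succeq0$, the same bound holds for the absolute value of each of its entries on $J_l\times J_l$. Also $\|\mathbf M_2\|\le\bar\lambda$ and $(\mathbf M_2)_{ii}\le\sigma^2_{k+j-1}$. Hence
\begin{equation}\label{variance}
v_l\le\sigma^2_{k+j-1}+o(1).
\end{equation}

\emph{The dependence within a stratum.} Fix $i\in J_l$, and suppose that $r$ other indices $i'\in J_l$ have $|C_{ii'}|>\delta$. For these indices, $|\Gamma_{ii'}|>\delta v_l\ge\delta^2$. Let $\mathbf y$ have entries $\mathrm{sgn}(\Gamma_{ii'})$ at these indices and zero elsewhere. By the Cauchy--Schwarz inequality and $\Gamma_{ii}\le1$,
\[
\delta^4r^2\le(\Gam\mathbf y)_i^2\le\mathbf y^T\Gam\mathbf y\le2\{(L+1)\delta^6r^2+\bar\lambda r\}.
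\]
Since $(L+1)\delta^2\to0$, we get $r\le4\delta^{-4}\bar\lambda$. With (\ref{size}), this gives
\begin{equation}\label{degree}
D\le5\delta^{-6}\bar\lambda .
\end{equation}
On $J_L\times J_L$, all entries of $\Gam$ are at most $2(L+1)\delta^6\le\delta^2$ in absolute value. So the last stratum has $v_L=\delta$ and $D=1$.

\emph{Counting the signals.} Let $s_l=|J_l\cap I_1|$, and call a stratum large if $s_l\ge s/(\log m)^2$. We claim that for each $\epsilon\in(0,1)$, uniformly over $R$ as above and over the large strata,
\begin{equation}\label{claim}
\PP(\hat s_{n,l}\le(1-\epsilon)s_l\mid R)=o(1/\log m).
\end{equation}
It suffices to show that every sequence of choices $(m,R,l)$ with $m\to\infty$ has a subsequence along which (\ref{claim}) holds. Note that $s_l=m^{1-\gamma+o(1)}$.

If $l=L$ infinitely often, the standardized signals are at least $\sqrt{2(h/\delta)\log m}$. Lemma \ref{lem:power}(i) then applies with $\nu=1$, $d=0$, $\xi=1-\gamma$ and $g=2$.

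Otherwise, pass to a subsequence along which $l<L$ and
\[
\nu_j\to\nu\in[0,1],\qquad \log_m\bar\lambda\to d,\qquad \sigma^2_{k+j-1}\to\sigma^2 .
\]
Since $\delta^6<\bar\lambda\le\omega$, we have $0\le d\le1-\gamma$. Moreover $\xi_j\to\xi:=1-\gamma-d$. By (\ref{size}) and (\ref{degree}), the conditions on $N$, $D$ and $s_J$ in Lemma \ref{lem:power} hold. Under (E), $h>h_E\ge\sigma^2\psi(\nu,\xi)$. By (\ref{variance}), there is thus a constant $g>\psi(\nu,\xi)$ with $h/v_l\ge g$ for large $m$; this includes the case $\sigma^2=0$. The standardized signals all equal $\sqrt{2(h/v_l)\log m}$, so Lemma \ref{lem:power}(ii) applies. Under (U), $h>h_U\ge\sigma^2(\nu-2\xi)_+$, and Lemma \ref{lem:power}(i) applies in the same way. This proves (\ref{claim}).

There are $O(\log m)$ strata, and those that are not large contain $o(s)$ signals in total. By a union bound, $\sum_l\hat s_{n,l}>(1-2\epsilon)s$ with probability tending to one. Since $n\ge s$ and $\epsilon$ is arbitrary, (\ref{consistent}) follows. \hfill$\square$

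\subsection{Proof of Corollary \ref{cor:pfa}}

Define $\nu_j$ and $\xi_j$ with $k=K$, and let $\bar\lambda_j=\min(\lambda_{K+j},m^{1-\gamma})=m^{1-\gamma-\xi_j}$. The eigenvalues are ordered, so $j\lambda_{K+j}\le m$ and $j\lambda_{K+j}^2\le m^{2-\eta'+o(1)}$. Hence, uniformly in $j$,
\begin{equation}\label{frob}
\nu_j-2\xi_j=\log_m(j\bar\lambda_j^2)-2(1-\gamma)\le\min(\gamma,2\gamma-\eta')+o(1).
\end{equation}
The positive part of $\min(\gamma,2\gamma-\eta')$ is $H$. Also $\xi_j\ge\zeta-o(1)$ and $\sigma^2_{K+j-1}\le a^{-2}+o(1)$. By Lemma \ref{lem:psi},
\[
h_U\le H/a^2,\qquad h_E\le\psi(H+2\zeta,\zeta)/a^2 .
\]
Theorem \ref{thm:main} now gives (ii). It also gives (i), since the profile of $\mathbf A$ with $k=0$ is the profile of $\Sig$ with $k=K$.

For (iii), apply Theorem \ref{thm:main} with $k=0$. If $j\le2K$, then $\nu_j\le\kappa+o(1)$, and $\nu_j-2\xi_j\le\gamma$ because $j\lambda_j\le m$. The corresponding terms in (\ref{boundary}) are at most $\min(\kappa,\gamma)+o(1)$. If $j>2K$, then $j\le2(j-K)$, so (\ref{frob}) and the bounds following it still hold for these terms. \hfill$\square$

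\subsection{Proof of Corollary \ref{cor:ex}}

(a) All eigenvalues after the $K$th equal $v$. Thus (\ref{pfa}) holds with $a^{-2}=v$, $\eta'=1$ and $\zeta=1-\gamma$, and the right side of (\ref{improved}) equals $\psi(1,1-\gamma)$. Apply Corollary \ref{cor:pfa}(ii), or (iii) with $\kappa=0$. For the converse, use $\Sig\succeq v\mathbf I$ and Proposition \ref{prop:lower} with singletons.

(b) The matrix has the form in (a) with $v=1-\rho$, and $K=m^{1-d+o(1)}$ eigenvalues of size $m^{d+o(1)}$. If $\gamma>1-d$, then $K$ is removable. If $\gamma\le1-d$, apply Corollary \ref{cor:pfa}(ii) with no factors, $a=1$, $\eta'=1-d$ and $\zeta=1-d-\gamma$. The right side of (\ref{improved}) is then $\psi(1-d,1-d-\gamma)$. The converse is Proposition \ref{prop:lower}, applied to the blocks with $v=\rho$.

(c) We may assume $p\le2$. Let $f$ be the spectral density with respect to the uniform probability measure on the circle. Fix $c\in(0,1-\gamma)$, put $\tau=m^c$, and let $K$ be the number of eigenvalues above $\tau$. For $\mathbf y\in\mathbb R^m$, let $\hat y$ be the trigonometric polynomial with coefficients $\mathbf y$. Then
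\begin{align*}
\frac12\sum_{j\le K}\lambda_ju_{ji}^2
&\le\big(\Sig(\Sig+\tau\mathbf I)^{-1}\Sig\big)_{ii}
=\max_{\mathbf y}\big\{2(\Sig\mathbf y)_i-\mathbf y^T(\Sig+\tau\mathbf I)\mathbf y\big\}\\
&\le\sup_{\mathbf y}\int\big\{2|\hat y|f-|\hat y|^2(f+\tau)\big\}
\le\int\frac{f^2}{f+\tau}\le\tau^{1-p}\int f^p .
\end{align*}
So $K$ is removable, and (\ref{pfa}) holds with $a=1$, $\eta'=1-c$ and $\zeta=1-\gamma-c$. The right side of (\ref{improved}) tends to $\psi(1,1-\gamma)$ as $c\to0$. Choose $c$ small enough and apply Corollary \ref{cor:pfa}(ii). \hfill$\square$

\subsection{Proof of Proposition \ref{prop:lower}}

Let $\xi=1-\gamma-d$, $g=h/v$ and $\theta=\sqrt{2g\log m}$. Since $0<g<\psi(\nu,\xi)$, we have $\nu>2\xi$. Let $r$ be either $\lceil m^\xi\rceil$ or $2\lceil m^\xi\rceil$. Form $r$ disjoint groups of $M=\lfloor N/r\rfloor=m^{\nu-\xi+o(1)}$ blocks. Choose one block uniformly and independently from each group, and let $I_1$ be the union of the chosen blocks. The two values of $r$ give $s=s_m$ and $s=2s_m$, with $s_m=m^{1-\gamma+o(1)}$.

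Given the choice, let $U_1,\dots,U_N$ be independent normal variables with unit variance, and with mean $\theta$ for the chosen blocks and zero for the others. We can generate $\mathbf X$ by adding to $\sqrt v\sum_jU_j\mathbf 1_{G_j}$ an independent centered Gaussian vector with covariance $\Sig-v\sum_j\mathbf 1_{G_j}\mathbf 1_{G_j}^T$. We will show that, for both values of $r$, the mixture law of $(U_j)$ approaches $N(\mathbf 0,\mathbf I_N)$ in total variation. The two laws of $\mathbf X$ then approach each other. This proves the proposition, because no number is within relative error $1/4$ of both $s_m/m$ and $2s_m/m$.

The likelihood ratio for one group is $\mathcal L=M^{-1}\sum_{j\le M}e^{\theta U_j-\theta^2/2}$. Expectations below are under $N(\mathbf 0,\mathbf I_N)$. Let $\tau=\sqrt{2\nu\log m}$. Write $\mathcal L-1=T_1+T_2$, where $T_1$ and $T_2$ are the centered contributions of the terms with $U_j\le\tau$ and $U_j>\tau$, respectively. Then
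\[
\EE T_1^2\le M^{-1}e^{\theta^2}\Phi(\tau-2\theta),\qquad \EE|T_2|\le2\bar\Phi(\tau-\theta).
\]
According to which of $|T_1|$ and $|T_2|$ is larger, we find
\[
(\sqrt{\mathcal L}-1)^2\le\min\{|\mathcal L-1|,|\mathcal L-1|^2\}\le4T_1^2+2|T_2| .
\]
Note that $g<\psi(\nu,\xi)\le(\sqrt\nu-\sqrt\xi)^2$, so $\sqrt\nu-\sqrt g>\sqrt\xi$. The squared Hellinger distance is subadditive over the $r$ independent groups, and is therefore at most
\[
m^{2\xi-\nu+2g-(2\sqrt g-\sqrt\nu)_+^2+o(1)}+m^{\xi-(\sqrt\nu-\sqrt g)^2+o(1)} .
\]
The second exponent has a negative limit. If $4g\ge\nu$, the limit of the first exponent is twice that of the second. If $4g<\nu$, it equals $2\xi-\nu+2g$. This is negative when $\nu\le4\xi$, since then $g<\nu/2-\xi$. It is also negative when $\nu>4\xi$, since then both $g$ and $\xi$ are below $\nu/4$. Hence the Hellinger distance, and with it the total variation distance, tends to zero. \hfill$\square$

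\subsection{Proof of Theorem \ref{thm:sharp}}

Let $N=N_m$ attain the maximum in the definition of $h_E$. Pass to a subsequence along which the maximum tends to $h_E$ and
\[
\nu_N\to\nu,\qquad\xi_N\to\xi,\qquad\sigma^2_{k+N-1}\to\sigma^2 .
\]
Here $\xi$ is finite, because a positive term has $\xi_N<1/2$. Choose $v\in(0,\sigma^2)$ with $h<v\psi(\nu,\xi)$. Then $v<1$, and $\lambda_{k+N}\ge\sigma^2_{k+N-1}>v$ for large $m$. Put
\[
b=\max\big\{1,\lfloor\min(\lambda_{k+N},m^{1-\gamma})\rfloor\big\}=m^{1-\gamma-\xi+o(1)} .
\]
We have $vb\le\lambda_{k+N}$. Also $Nb\le m$, because $N\le m$ and $N\lambda_{k+N}\le m$. Take disjoint sets $G_1,\dots,G_N$ of size $b$. Let $w_i=\sqrt{1-v}$ on their union and $w_i=1$ elsewhere, and define
\[
\Sig'=\mathbf M+\mathbf w\mathbf w^T,\qquad \mathbf M=v\sum_{j\le N}\mathbf 1_{G_j}\mathbf 1_{G_j}^T .
\]
This is a correlation matrix. Proposition \ref{prop:lower} gives (iii), and $\lambda_1'\ge\|\mathbf w\|_2^2\ge(1-v)m$ gives (i).

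It remains to check (ii). The rank of $\Sig'$ is at most $N+1$, so $\lambda'_{1+j}=\sigma'^2_j=0$ for $j>N$. For $j\le N$, eigenvalue interlacing gives $\lambda'_{1+j}\le\|\mathbf M\|=vb\le\lambda_{k+j}$.

All entries of $\Sig'$ are positive, so its leading unit eigenvector $\uu$ can be taken nonnegative. The eigenvalue equation gives
\[
\lambda_1'u_i\ge w_i\,\mathbf w^T\uu,\qquad (\mathbf w^T\uu)^2=\lambda_1'-\uu^T\mathbf M\uu\ge\lambda_1'-vb .
\]
Hence $\lambda_1'u_i^2\ge(1-v)(1-vb/\lambda_1')$ for every $i$. Since $b=o(m)$,
\[
\sigma_1'^2=\max_i(1-\lambda_1'u_i^2)\le v+o(1).
\]
As $v<\sigma^2$, for large $m$ and all $j\le N$ we obtain $\sigma'^2_j\le\sigma'^2_1\le\sigma^2_{k+N-1}\le\sigma^2_{k+j-1}$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:price}}

Take $N=\lfloor m^\kappa/2\rfloor$ blocks of size $\lfloor m^{1-\gamma}\rfloor$, and one more block containing the remaining variables, of which there are at least $m/2$. Let the correlation be $\rho$ within blocks and zero between blocks. With $K=N+1$ factors, $\mathbf A$ is block diagonal, and a block of size $b$ equals $(1-\rho)(\mathbf I_b-\mathbf 1\mathbf 1^T/b)$. Thus $\sigma_K^2\le1-\rho$. Each row of $\tilde\Sig$ has absolute sum $2$, so $\tilde\eta=1-o(1)$. Apply Proposition \ref{prop:lower} to the first $N$ blocks, with $v=\rho$, $\nu=\kappa$ and $d=1-\gamma$, and use $\psi(\kappa,0)=\kappa$. \hfill$\square$

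\begin{thebibliography}{99}

\bibitem[Bai and Jeng(2025)]{BJ25}
Bai, J. and Jeng, X. J. (2025). Enhancing signal proportion estimation through leveraging arbitrary covariance structures. arXiv:2507.11922.

\bibitem[Cai et~al.(2007)]{CJL07}
Cai, T. T., Jin, J. and Low, M. G. (2007). Estimation and confidence sets for sparse normal mixtures. \emph{Ann. Statist.} 35, 2421--2449.

\bibitem[Carpentier and Verzelen(2019)]{CV19}
Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \emph{Ann. Statist.} 47, 93--126.

\bibitem[Dehling and Taqqu(1989)]{DT89}
Dehling, H. and Taqqu, M. S. (1989). The empirical process of some long-range dependent sequences with an application to $U$-statistics. \emph{Ann. Statist.} 17, 1767--1783.

\bibitem[Delattre and Roquain(2016)]{DR16}
Delattre, S. and Roquain, E. (2016). On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. \emph{Bernoulli} 22, 302--324.

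\bibitem[Donoho and Jin(2004)]{DJ04}
Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.

\bibitem[El~Alaoui and Mahoney(2015)]{AM15}
El Alaoui, A. and Mahoney, M. W. (2015). Fast randomized kernel methods with statistical guarantees. arXiv:1411.0306.

\bibitem[Fan et~al.(2012)]{FHG12}
Fan, J., Han, X. and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. \emph{J. Amer. Statist. Assoc.} 107, 1019--1035.

\bibitem[Gagnon-Bartsch and Speed(2012)]{GS12}
Gagnon-Bartsch, J. A. and Speed, T. P. (2012). Using control genes to correct for unwanted variation in microarray data. \emph{Biostatistics} 13, 539--552.

\bibitem[Hall and Jin(2010)]{HJ10}
Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. \emph{Ann. Statist.} 38, 1686--1732.

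\bibitem[Han and Zhang(2026)]{HZ26}
Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

\bibitem[Ingster(1997)]{I97}
Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 47--69.

\bibitem[Jeng(2023)]{J23}
Jeng, X. J. (2023). Estimating the proportion of signal variables under arbitrary covariance dependence. \emph{Electron. J. Stat.} 17. arXiv:2102.09053.

\bibitem[Kotekal and Gao(2021)]{KG21}
Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.

\bibitem[Meinshausen and Rice(2006)]{MR06}
Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. \emph{Ann. Statist.} 34, 373--393.

\bibitem[Montanari(2008)]{M08}
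Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19, 385--403.

\bibitem[Musco and Musco(2017)]{MM17}
Musco, C. and Musco, C. (2017). Recursive sampling for the Nystr\"om method. \emph{Adv. Neural Inf. Process. Syst.} 30.

\bibitem[Nelson(1973)]{N73}
Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12, 211--227.

\bibitem[Raghavendra and Tan(2012)]{RT12}
Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Proc. ACM--SIAM Symp. Discrete Algorithms}, 373--387.

\bibitem[Rudi et~al.(2015)]{RCR15}
Rudi, A., Camoriano, R. and Rosasco, L. (2015). Less is more: Nystr\"om computational regularization. \emph{Adv. Neural Inf. Process. Syst.} 28.

\bibitem[Schwartzman(2010)]{S10}
Schwartzman, A. (2010). Comment on ``Correlated $z$-values and the accuracy of large-scale statistical estimates'' by B. Efron. \emph{J. Amer. Statist. Assoc.} 105, 1059--1063.

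\bibitem[Sun and Stephens(2018)]{SS18}
Sun, L. and Stephens, M. (2018). Solving the empirical Bayes normal means problem with correlated noise. arXiv:1812.07488.

\bibitem[Tropp(2012)]{T12}
Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

\end{thebibliography}

\end{document}
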